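\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\slack}{slack}

\title{Optimal Regret Bounds for Reinforcement Learning\\with Low V-Type Bellman Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low Bellman rank makes reinforcement learning with a realizable value class statistically tractable without Bellman completeness. When the rank condition covers concatenations of greedy policies, $\sqrt T$ regret is known to be achievable, but the known bound grows at least linearly in the rank. We determine the minimax regret of this problem up to logarithmic factors. For V-type Bellman rank $M$, $A$ actions, horizon $H$ and value class $\cF$, we give an algorithm with $\Regret(T)=\tilde O\big(H\sqrt{MAT\log|\cF|}\big)$ with high probability, and a lower bound that matches in all five parameters. The upper bound extends to infinite action sets with known $A$-dimensional action features. The algorithm halves the normalizer of a feel-good posterior through tests of varying accuracy. It keeps the regret of these tests small by applying the same procedure recursively to the policies that the tests would execute.
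\end{abstract}

\section{Introduction}

In reinforcement learning with rich observations, the learner cannot visit every state and must generalize through a class $\cF$ of candidate value functions. The Bellman rank of \citet{jiang}, now called the V-type Bellman rank, makes this possible when one assumes only that $Q^*\in\cF$. It is small in block MDPs and low-rank MDPs, among other models.

With rank $M$, $A$ actions and horizon $H$, the OLIVE algorithm of \citet{jiang} finds an $\epsilon$-optimal policy in $\tilde O(M^2AH^3\log|\cF|/\epsilon^2)$ episodes. Its tests take uniformly random actions, each of which can cost constant regret. \citet{dong} obtained $\sqrt T$ regret by switching to other greedy policies in mid-episode, assuming that $\cF$ is closed under concatenation. Their bound grows at least linearly in $M$. In contrast, under Bellman completeness the regret in a block MDP scales with the square root of the number of latent states \citep{xie}. We therefore ask:

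\begin{center}
\emph{What is the minimax regret under realizability alone,\\when concatenated roll-in policies have low Bellman rank?}
\end{center}

There are two obstacles to a $\sqrt M$ dependence. First, deterministic elimination uses about $M$ roll-in policies per layer and tests each to accuracy $\epsilon/\sqrt M$, so it pays for the rank twice. Second, testing a candidate requires taking that candidate's actions. The candidates whose errors are visible at a given roll-in may be a $1/M$ fraction of the class, and they may prefer an action that the others avoid. Switching to a typical candidate then loses a factor $M$ again. Switching deliberately to the atypical ones may incur large regret.

We handle the first obstacle by sampling roll-ins from a posterior and testing most of them coarsely and a few finely. For the second, we test in stages, each time switching only to candidates that earlier stages did not cover. We also cap how often each candidate is used across all roll-ins. Under the cap, an expensive stage implies that a noticeable posterior mass is wrong. A recursive call deletes that mass before the stage is run, and this progress pays for the call.

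The resulting algorithm satisfies, with high probability,
\[
\Regret(T)=\tilde O\big(H\sqrt{MAT\log|\cF|}\big),
\]
and we show that no algorithm improves on this by more than logarithmic factors. The result is statistical: the algorithm enumerates $\cF$, as its predecessors do.

\section{Related Work}

\paragraph{Low Bellman rank without completeness.}
The closest work is the AVE algorithm of \citet{dong}, which builds on the exploration distributions of \citet{dudik}. We take two ideas from AVE: exploring by switching to another candidate, and recursing when the switch is expensive. Our recursion is over the size of the regret, and it measures progress by posterior mass. The sample complexities of OLIVE and its extensions \citep{jiang,jin,du} are quadratic in the rank. For off-policy bilinear classes, which need no concatenation assumption, model-free decision-estimation methods give regret of order $T^{5/6}$ \citep{foster} and $T^{7/9}$ \citep{liu}.

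\paragraph{Guarantees under completeness.}
When $\cF$ is closed under Bellman backups, squared Bellman errors can be estimated. This gives $\sqrt T$ regret in terms of the Q-type Bellman eluder dimension \citep{jin} or coverability \citep{xie}. \citet{agarwal} treat V-type rank with infinite action sets, assuming that Bellman residuals are linear in action features. They allow unknown features, require completeness, and obtain $\epsilon^{-4}$ sample complexity. We use their linearity condition with known features and no completeness.

\paragraph{Feel-good posteriors and sampling tools.}
Tilting a posterior toward high predicted values is due to \citet{zhang} and \citet{dann}. To avoid a union bound over $\cF$, we integrate a fixed-function estimate over the class and apply Markov's inequality. \citet{li} use this PAC-Bayesian device to prove high-probability bounds for feel-good sampling in bandits. Our leave-one-out argument follows those of \citet{clarkson} and \citet{cohen}. The allocation of accuracies is a form of Levin's work investment strategy \citep[see][]{goldreich}, and the mean estimator uses the influence function of \citet{catoni}.

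\section{Preliminaries}

\subsection{Episodic MDPs}

The state space has $H$ disjoint layers and a fixed initial state $x_1$. Rewards satisfy $r_h\ge0$ and $\sum_{h=1}^Hr_h\le1$. Let $J(\pi)$ be the expected return of $\pi$, and let $v^*=\max_\pi J(\pi)$. If $\pi_t$ is executed in episode $t$, then
\[
\Regret(T)=\sum_{t=1}^T\big(v^*-J(\pi_t)\big).
\]
The learner has a finite class $\cF$ of $[0,1]$-valued functions of state--action pairs. Write $V_f(x)=\max_af(x,a)$, with $V_f=0$ after layer $H$, and $v_f=V_f(x_1)$. Maxima are assumed to be attained, and the greedy policy $\pi_f$ breaks ties by a fixed measurable rule.

\subsection{Bellman Rank}

The average Bellman error of $f$ at layer $h$ under the roll-in $\pi$ is
\[
\cE_h(f,\pi)=\EE\big[V_f(x_h)-r_h-V_f(x_{h+1})\,\big|\,a_{1:h-1}\sim\pi,\ a_h=\pi_f(x_h)\big].
\]
Let $\Pi$ be the set of policies that agree, in each layer, with the greedy policy of some member of $\cF$. For $\pi\in\Pi$, the policy $\pi\circ_hf\in\Pi$ follows $\pi$ before layer $h$ and $\pi_f$ from layer $h$ on.

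\begin{assumption}\label{ass:rank}
We have $Q^*\in\cF$. For a known $M\ge1$ and every $h$, the matrix $(\cE_h(f,\pi))_{f\in\cF,\pi\in\Pi}$ has rank at most $M$.
\end{assumption}

\citet{dong} bound the rank over greedy roll-ins and assume that $\cF$ is closed under concatenation, meaning that it is the product of its restrictions to the layers. Their conditions imply Assumption~\ref{ass:rank}.

\begin{assumption}\label{ass:act}
There is a known map $\phi(x,a)\in\RR^A$ such that, for every $f\in\cF$ and state $x$, some $\theta_f(x)\in\RR^A$ satisfies
\[
f(x,a)-\EE[r+V_f(x')\mid x,a]=\langle\theta_f(x),\phi(x,a)\rangle\quad\text{for all }a.
\]
\end{assumption}

With $A$ actions this always holds, using the standard basis as features. We write $\phi_f(x)=\phi(x,\pi_f(x))$.

\section{Main Results}

\subsection{The Algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$. Let $L$ be the smallest power of two above $C_0\log(2MAHT/\delta)$, where $C_0$ is a large absolute constant, and set
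\[
\Lambda=\log|\cF|+L,\qquad N=32MH,\qquad K=NH.
\]
Let $\epsilon_T$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ that is at most $\sqrt{MAH^2L^7\Lambda/T}$.

The algorithm keeps a global set $S$ of surviving functions, initially $\cF$. To \emph{delete} a function is to remove it from $S$. The algorithm stops after $T$ episodes, and it acts arbitrarily if $S$ becomes empty.

\paragraph{Switches and plans.}
Time is divided into epochs. Each epoch fixes a target value $u$ and a distribution $p$ on $\cF$. The \emph{deficit} of a policy is $\dft(\pi)=u-J(\pi)$. A \emph{switch} is a triple $z=(\pi,h,f)\in\Pi\times[H]\times\cF$. Define
\[
\pi^z=\pi\circ_hf,\qquad \dft(z)=\dft(\pi^z),\qquad
\slack(z)=u-\EE_\pi[r_1+\dots+r_{h-1}+V_f(x_h)].
\]
The slack is the deficit that $f$ predicts for the switch. Telescoping gives
\begin{equation}\label{eq:tele}
\dft(z)=\slack(z)+\sum_{i=h}^H\cE_i(f,\pi^z).
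\end{equation}
A \emph{plan} $P$ is a measure on switches with total mass at most one. Its restriction to switches with $f$ in the current $S$ is $P_S$. A draw from a measure of mass less than one is \emph{void} with the remaining probability.

\paragraph{Main loop.}
For $\epsilon=1,\frac12,\dots,\epsilon_T$, run a \emph{phase} consisting of epochs. An epoch sets
\[
u=\max_{f\in S}v_f,\qquad p(f)\propto\one\{f\in S\}\exp(8\Lambda v_f/\epsilon),
\]
and calls $\textsc{Clean}(P,1,\epsilon)$, where $P$ is the law of $(\pi_f,1,f)$ for $f\sim p$. If $p(S)\ge1/2$ when the call returns, the phase ends. Otherwise another epoch begins. After the last phase, each remaining episode runs $\pi_f$ for a fresh $f\sim p(\cdot\mid S)$.

\paragraph{\textnormal{$\textsc{Screen}(\pi,d)$.}}
For $s=1,\frac12,\dots,d$, run $\pi$ for $64L/s^2$ episodes and estimate $\dft(\pi)$ by $u$ minus the average return. Stop and reject if the estimate exceeds $9s/8$. If this never happens, accept exactly when the last estimate is at least $3d/8$.

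\paragraph{\textnormal{$\textsc{Clean}(P,\tau,\Delta)$.}}
Return at once if $\Delta>1$. Otherwise loop over $D=1,\frac12,\dots,\Delta$, and within it over $d=1,\frac12,\dots,D$. For each pair, repeat the following \emph{attempt} until one fails.
\begin{quote}
Make $4LNd/D$ independent draws from $P_S$ and apply $\textsc{Screen}(\pi^z,d)$ to each nonvoid draw $z$. The attempt succeeds if at least $LN$ draws are accepted, and fails otherwise.
\end{quote}
After each success, split the first $LN$ accepted policies into $L$ consecutive groups of size $N$. For each group, list its $K$ pairs (policy, layer) in an independent uniformly random order $(\pi_k,h_k)_{k\le K}$. Call \textsc{Refute} on each list in turn, with parameters $\sigma=\tau D/(8d)$ and $d$.

\paragraph{\textnormal{$\textsc{Refute}((\pi_k,h_k)_{k\le K},\sigma,d)$.}}
Set
\[
\alpha_k=\frac d{128}\sqrt{\frac k{KL}},\qquad
n_k=\Big\lceil\frac{256AL}{\alpha_k^2}\Big\rceil,\qquad
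n=\sum_kn_k,\qquad \tau'=\frac\sigma{8L}.
\]
\begin{enumerate}[leftmargin=*]
\item For each $k$, run $\pi_k$ for a batch of $64L/d^2$ episodes. Delete every $f$ for which the empirical value of $\slack(\pi_k,h_k,f)$ exceeds $2d$.
\item Set $U_k=S$ for every $k$. For stages $j=0,\dots,L-1$:
\begin{enumerate}
\item Let $w(f)=2^j\sum_k\frac{n_k}n\one\{f\in U_k\}$. \emph{Skip} every $f$ with $w(f)>1/\tau'$: remove it from all the $U_k$, but not from $S$.
\item Let $P'$ be the sum, over $k$ and $f\in U_k$, of point masses $\frac{n_k}n2^jp(f)$ at $(\pi_k,h_k,f)$. Call $\textsc{Clean}(P',\tau',64Ld)$, and then replace each $U_k$ by $U_k\cap S$.
\item For each $k$, run a batch of $n_k$ episodes. In each episode, draw $g\in U_k$ with probability $2^jp(g)$ and run $\pi_k\circ_{h_k}g$. If the draw is void, run $\pi_k$.
\item For each $k$, \emph{resolve} every $f\in U_k$ with $\bar\kappa_k(f)\le2A$: remove it from $U_k$, and delete it if $|\hat\cE_k(f)|>\alpha_k$.
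\end{enumerate}
\end{enumerate}
The statistics in (d) use the sets $U_k$ as they are in (c). Let $(x^i,a^i,r^i,y^i)$ be the state, action, reward and next state at layer $h_k$ in episode $i$ of batch $k$. With $\dagger$ denoting the pseudoinverse, define
\begin{gather*}
\Sigma(x)=\sum_{g\in U_k}2^jp(g)\phi_g(x)\phi_g(x)^\top,\qquad
\kappa_f(x)=\phi_f(x)^\top\Sigma(x)^\dagger\phi_f(x),\\
Y_i(f)=\phi_f(x^i)^\top\Sigma(x^i)^\dagger\phi(x^i,a^i)\,\big(f(x^i,a^i)-r^i-V_f(y^i)\big),
\end{gather*}
except that $Y_i(f)=0$ after a void draw. Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ and $\gamma_k=\alpha_k/(16A)$. Then
\[
\bar\kappa_k(f)=\frac1{n_k}\sum_i\kappa_f(x^i),\qquad
\hat\cE_k(f)=\frac1{\gamma_kn_k}\sum_i\psi\big(\gamma_kY_i(f)\big).
\]
Lemma~\ref{lem:peel} shows that the measures in (b) and (c) have mass at most one.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:rank} and~\ref{ass:act}, with probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} satisfies
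\[
\Regret(T)=O\Big(H\sqrt{MAT\log(e|\cF|)}\;\log^5\frac{2MAHT}\delta\Big).
\]
\end{theorem}

\paragraph{Implications for low-rank MDPs.}
If the transition kernels have rank at most $M$, the laws of $x_h$ under all policies span at most $M$ dimensions. Assumption~\ref{ass:rank} then holds for every realizable class. In particular, a block MDP with $M$ latent states per layer has regret $\tilde O(H\sqrt{MAT\log|\cF|})$. This is the rate given by the coverability bound of \citet{xie}, now without completeness.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that $M\ge2$, $A\ge3$, $F\ge(MAH)^C$, $H\ge C\log(MA\log F)$ and $T\ge MAH^2\log F$.
\begin{enumerate}[label=(\roman*)]
\item There are a class $\cF$ with $|\cF|\le F$ and a family of MDPs with $A$ actions and horizon $H$, all satisfying Assumption~\ref{ass:rank}, such that every algorithm has
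\[
\EE\Regret(T)\ge cH\sqrt{MAT\log F}
\]
on some member of the family.
\item If also $MA\ge C$ and $\log F\ge C\log^2M$, the same statement holds with $\cF$ closed under concatenation and the bound $c\sqrt{MAT\log F}$.
\end{enumerate}
\end{theorem}

\paragraph{Implications for the minimax rate.}
In this parameter range, the minimax regret under Assumption~\ref{ass:rank} is $\tilde\Theta(H\sqrt{MAT\log|\cF|})$. Under the stronger closure assumption of \citet{dong}, the dependence on $M$, $A$, $T$ and $\log|\cF|$ remains optimal. For that subclass our bounds differ by a factor $H$.

\section{Highlights of Proof}

Each phase can halve the posterior normalizer only $O(\Lambda)$ times. It is therefore enough to show that an epoch has regret $\tilde O(MAH^2/\epsilon)$, with no factor $\log|\cF|$.

\subsection{Testing: paying for the rank once}

An accepted switch typically has deficit of order $d$ and smaller slack. By \eqref{eq:tele}, its function has total Bellman error $\Omega(d)$ along its own policy. A fresh accepted switch is exchangeable with the $N$ members of a group, so the rank bound gives, with constant probability,
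\[
\sum_{k=1}^K\cE_{h_k}(f,\pi_k)^2=\Omega(d^2).
\]
Either a few of these errors are large or many are small. In a random order, one of them is likely to be tested at a sufficient accuracy $\alpha_k$. Since $\sum_k\alpha_k^{-2}=\tilde O(K/d^2)$, all the tests together take $\tilde O(AK/d^2)$ episodes.

\subsection{Recursion: keeping the tests cheap}

Any distribution over candidates covers the actions of half of its own mass. Hence $L$ stages resolve almost every candidate that is not skipped. The later stages use atypical candidates, and step (b) ensures that their mean deficit is $\tilde O(d)$. A call to \textsc{Refute} therefore has regret $\tilde O(AK/d)$ outside its recursive calls.

The cap in step (a) bounds the density of the new plan by $1/\tau'$, which preserves the invariant $\tau\Delta\ge\epsilon$. Consequently, at every depth, the tests following a successful attempt delete posterior mass $\Omega(\epsilon/d)$. The regret per unit of deleted mass is $\tilde O(AK/\epsilon)$, whatever the value of $d$. The scale $d$ grows geometrically with depth, so each deleted function is charged only logarithmically many times.

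\section{Conclusion}

Under realizability and low Bellman rank for concatenated roll-ins, the minimax regret is $\tilde\Theta(H\sqrt{MAT\log|\cF|})$. The algorithm attains this rate by making the policies used for testing subject to the same elimination procedure as the greedy policies. We have not optimized the logarithmic factors, and the exact power of $H$ for classes closed under concatenation remains open.

\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $T\ge MAH^2L^7\Lambda$, since otherwise $\Regret(T)\le T$ suffices. Then $\epsilon_T$ is within a factor two of $\sqrt{MAH^2L^7\Lambda/T}$, and $\epsilon_T\ge1/(2T)$. For large $C_0$, there are fewer than $L$ dyadic scales in $[\epsilon_T,1]$, and $\sum_{k\le K}1/k\le L$. Moreover, $2^L$ exceeds each fixed polynomial in $M,A,H,T,L,1/\delta$ that appears below.

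We start with a deterministic property of the stages.

\begin{lemma}\label{lem:peel}
In \textsc{Refute}, after $j$ stages we have $p(U_k)\le2^{-j}$ for every $k$. The functions skipped by one call have total $p$-mass at most $\sigma/8$.
\end{lemma}

\paragraph{Estimation errors.}
Call a run of \textsc{Screen} \emph{accurate} if its estimate at each scale $s$ is within $s/8$ of the deficit. By Hoeffding's inequality, a run is inaccurate with probability at most $2Le^{-2L}\le e^{-L}$. For an accurate run,
\begin{equation}\label{eq:screen}
\dft(\pi)\in(d/2,d]\ \Longrightarrow\ \text{$\pi$ is accepted}\ \Longrightarrow\ \dft(\pi)\in[d/4,5d/4].
\end{equation}
An accurate run reaches a scale $s<1$ only if $\dft(\pi)\le5s/2$, so the deficits of its episodes sum to at most $320L/d$. Every run has at most $86L/d^2$ episodes.

A batch in step 1 \emph{mismeasures} $f$ if the empirical slack is off by more than $d/2$. A batch in step (c) mismeasures $f\in U_k$ if $\bar\kappa_k(f)\le2A$ and $|\hat\cE_k(f)-\cE_{h_k}(f,\pi_k)|>\alpha_k$.

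\begin{lemma}\label{lem:est}
Given the history before a batch, with probability at least $1-e^{-L}$ the functions it mismeasures do not include $Q^*$ and have $p$-mass at most $e^{-2L}$.
\end{lemma}

\paragraph{Attempts.}
Call $\textsc{Clean}(P,\tau,\Delta)$ \emph{admissible} if, when it begins,
\begin{equation}\label{eq:adm}
\tau\le1,\quad \tau\Delta\ge\epsilon,\quad
\text{the $f$-marginal of $P$ is at most $p/\tau$},\quad
P_S(\slack>\Delta/8)\le e^{-L}.
\end{equation}
These conditions persist as $S$ shrinks.

Let $q$ be the probability, given the history before an attempt, that a single draw is accepted. The number accepted is binomial with mean $4LNqd/D$. By Lemma~\ref{lem:chernoff}, with conditional probability at least $1-e^{-L}$,
\begin{equation}\label{eq:q}
\text{failure implies }q<\frac D{2d},\qquad\text{and success implies }q>\frac D{8d}.
\end{equation}
A list produced by an attempt \emph{exposes} $f$ if $f$ was in $S$ during the attempt and $|\cE_{h_k}(f,\pi_k)|>2\alpha_k$ for some $k$.

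\begin{lemma}\label{lem:expose}
Consider an attempt of an admissible call with $q>D/(8d)$. Condition on the earlier history and on success. With probability at least $1-2^{-L}$, one of the $L$ lists exposes a set of $p$-mass at least $\sigma/2$.
\end{lemma}

\paragraph{The good event.}
Divide the run into \emph{blocks}. A block is either one draw of an attempt together with its run of \textsc{Screen}, or one episode outside \textsc{Screen}. For the analysis, let a block interrupted by the budget finish; this only increases the regret. The \emph{cost} of a block is its expected regret given the earlier history.

Let $X_i$ be the regret of block $i$, truncated at $R=320L/\epsilon_T$. By Lemma~\ref{lem:mart}, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:cost}
\sum_iX_i\le2\cdot(\text{total cost})+RL.
\end{equation}

Within $T$ episodes there are $O(T)$ runs of \textsc{Screen}, batches, successful attempts and calls to \textsc{Refute}, since each uses an episode of its own kind. There are $O(T+L)$ epochs, since an epoch that does not end its phase deletes a function. Each \textsc{Refute} directly calls \textsc{Clean} $L$ times, and each \textsc{Clean} has at most $L^2$ unsuccessful attempts. We thus need a union bound over only $O(TL^3)$ events, each of conditional probability at most $2^{-L}$.

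It follows that, with probability at least $1-\delta$, every \textsc{Screen} is accurate, \eqref{eq:cost} holds, and \eqref{eq:q} and the conclusions of Lemmas~\ref{lem:est} and~\ref{lem:expose} hold for all completed operations to which they apply. We work on this event.

\paragraph{Invariants.}
A \emph{round} consists of a successful attempt and the $L$ calls to \textsc{Refute} that follow it.

\begin{lemma}\label{lem:inv}
On the good event, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $Q^*$ is never deleted. Hence $0\le v^*-J(\pi)\le\dft(\pi)\le1$ for all $\pi$.
\item Every call to \textsc{Clean} is admissible.
\item Once a call to \textsc{Clean} has finished its iteration $D$,
\[
P_S\big(\dft\in(d/2,d]\big)\le D/d\quad\text{for all dyadic }d\in[D,1],
\qquad\int\dft\,dP_S\le LD.
\]
\item During a completed round at scale $d$, including its recursive calls, $p(S)$ decreases by at least $\epsilon/(64d)$.
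\end{enumerate}
\end{lemma}

\paragraph{Cost of an epoch.}
During iteration $D$ of \textsc{Clean} we have $\int\dft\,dP_S\le2LD$. This is trivial for $D=1$ and otherwise follows from Lemma~\ref{lem:inv}(iii) for $2D$. An attempt at $(D,d)$ therefore costs at most
\begin{equation}\label{eq:attempt}
\frac{4LNd}D\cdot\frac{86L}{d^2}\cdot2LD=O(NL^3/d).
\end{equation}

Consider \textsc{Refute} at scale $d$. By \eqref{eq:screen}, each $\pi_k$ has deficit at most $5d/4$, so step 1 costs $O(KL/d)$. After step (b), we have $\int\dft\,dP'_S\le64L^2d$. This follows from Lemma~\ref{lem:inv}(iii) if $64Ld\le1$, and is trivial otherwise. Since $n=O(AKL^3/d^2)$, one execution of step (c) costs at most
\[
n\big(5d/4+64L^2d\big)=O(AKL^5/d).
\]

Charge a round for its own attempt, for steps 1 and (c) of its $L$ calls to \textsc{Refute}, and for the failed or unfinished attempts of the $L^2$ calls to \textsc{Clean} that these make directly. There are at most $L^4$ such attempts, all at scales at least $d$. A round at scale $d$ is thus charged $O(AKL^7/d)$. The only uncharged blocks of the epoch belong to the failed or unfinished attempts of its outermost call. By \eqref{eq:attempt}, they cost $O(NL^5/\epsilon)$.

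A round nested in a round at scale $d$ has scale at least $64Ld$, so there are fewer than $L$ nesting depths. Rounds at the same depth are disjoint in time. By Lemma~\ref{lem:inv}(iv), the completed rounds at one depth satisfy $\sum1/d\le64/\epsilon$. At most one round at that depth is unfinished, and it has $1/d\le1/\epsilon$. Hence an epoch costs
\begin{equation}\label{eq:epoch}
O(AKL^8/\epsilon)=O(MAH^2L^8/\epsilon).
\end{equation}

\paragraph{Number of epochs.}
When phase $\epsilon$ ends, the outermost plan has surviving mass $p(S)\ge1/2$. Summing Lemma~\ref{lem:inv}(iii) over dyadic $d\ge8\epsilon$ gives $P_S(\dft>4\epsilon)\le1/4$. Some policy therefore has deficit at most $4\epsilon$, which means $u\le v^*+4\epsilon$. As $u$ never increases, every phase $\epsilon$ begins with $u\le v^*+8\epsilon$; this is trivial for $\epsilon=1$.

Throughout the phase, the normalizer
\[
Z=\sum_{f\in S}\exp\big(8\Lambda(v_f-v^*)/\epsilon\big)
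\]
satisfies $1\le Z\le|\cF|e^{64\Lambda}$, where the lower bound uses $Q^*\in S$. Every completed epoch that does not end the phase at least halves $Z$. So a phase has $O(\Lambda)$ epochs.

After the last phase, each episode costs at most $2L\epsilon_T$, by Lemma~\ref{lem:inv}(iii) and $p(S)\ge1/2$. On the good event no block has regret above $R$, so the truncation in \eqref{eq:cost} has no effect. Summing \eqref{eq:epoch} over epochs and phases gives
\[
\Regret(T)=O\Big(\frac{MAH^2L^8\Lambda}{\epsilon_T}+TL\epsilon_T\Big)
=O\big(H\sqrt{MAT\Lambda}\,L^{9/2}\big).
\]
The theorem follows from $\Lambda\le L\log(e|\cF|)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Notation introduced here is local to this proof and that of Lemma~\ref{lem:change}. Set
\[
m=M-1,\qquad B=\lfloor(A-1)/2\rfloor,\qquad n=\lfloor\sqrt F\rfloor,\qquad
\beta^2=\frac{mB\log n}{16T}.
\]
The construction has three further parameters $\ell$, $G$ and $\eta\in[0,1]$.

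\paragraph{Construction.}
There are $m$ groups of $G$ chains. Chain $(j,g)$ has $\ell$ positions, which occupy the last $\ell$ layers. A state on a chain consists of the chain, the position, and a fresh uniform vector $\omega\in\{\pm1\}^{[G]\times[n]}$. The actions are \emph{stay} and the \emph{exits} $(b,s)\in[B]\times\{\pm1\}$. If $A$ is even, one more action duplicates stay. Ties favor stay.

The first $H-\ell$ layers are deterministic and give no reward. They form a single path followed by a binary tree of depth $\lceil\log_2(mG)\rceil$, whose leaves are mapped onto the chains. In the tree, stay goes left and the exits go right.

A \emph{payout with bias $\mu$} draws a sign $\xi$ of mean $\mu$, gives reward $(1+\xi)/2$, and moves to absorbing states with no reward. The MDP indexed by $\theta=(j,g,b,i)\in[m]\times[G]\times[B]\times[n]$ behaves as follows on chain $(j',g')$.
\begin{itemize}
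\item Exit $(b',s)$ gives a payout with bias $\beta s\,\omega_{g,i}\one\{(j',b')=(j,b)\}$.
\item With probability $1/\ell$, stay gives a \emph{bonus payout} with bias $\eta\one\{(j',g')=(j,g)\}$. Otherwise it advances one position or, at the last position, gives a payout with bias zero.
\end{itemize}
We call $(j,g)$ the \emph{home chain} of $\theta$. Let $f_\theta$ be the optimal action-value function of this MDP. Let $N_1$ count the exits taken in group $j$ with index $b$, and let $N_2$ count the episodes that enter the home chain.

\begin{lemma}\label{lem:change}
Let $t_1=8T/(mB)$ and $t_2=8T/(mG)$. Suppose that $\eta^2t_2\le1/100$ and $\sqrt n\ge4\ell mB\log n$. For every algorithm, some $\theta$ satisfies $\PP_\theta(N_1\le t_1,\ N_2\le t_2)\ge1/2$.
\end{lemma}

\paragraph{Part (i).}
Take $\ell=\lfloor H/2\rfloor$, $G=\lceil50\ell^2B\log n\rceil$, $\eta=\ell\beta$ and $\cF=\{f_\theta\}$. For large $C$, the hypotheses ensure that $\ell\ge5$, $\eta\le1$, the tree fits, $|\cF|\le mGBn\le F$, and $\sqrt n\ge4\ell mB\log n$. Also $\eta^2t_2=\ell^2B\log n/(2G)\le1/100$ and $t_2\le T/2$.

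We first compute $f_\theta$, writing each value as $(1+w)/2$.
\begin{itemize}
\item Outside group $j$, every action has $w=0$, and the greedy action is stay.
\item On a chain of group $j$ other than the home chain, the greedy action is the exit $(b,\omega_{g,i})$, with $w=\beta$.
\item On the home chain, the greedy action is stay. Position $k$ has $w_k=\beta+(1-1/\ell)w_{k+1}\ge\beta$, where $w_{\ell+1}=0$. Thus $w_1=\ell\beta(1-(1-1/\ell)^\ell)\ge0.6\ell\beta$.
\end{itemize}

Next we verify the rank bound in MDP $\theta$. All the MDPs have the same transitions. So the Bellman residual of $f_{\theta'}$ is the mean immediate reward under $\theta'$ minus that under $\theta$. It vanishes outside the chains, and it vanishes everywhere if $\theta'=\theta$.

Let $\theta'=(j',g',b',i')\ne\theta$, and consider a chain other than $(j,g)$. Under $\theta'$, the greedy action of $f_{\theta'}$ has expected immediate bias $\beta$ if the chain is in group $j'$, and zero otherwise. Under $\theta$, its expected immediate bias averages to zero over $\omega$. Indeed, stay has no bias on this chain. The exit has bias $\beta\omega_{g',i'}\omega_{g,i}\one\{(j',b')=(j,b)\}$, and $(g',i')\ne(g,i)$ whenever the indicator is one.

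The averaged residual on these chains therefore depends on the chain only through its group. Since $\omega$ is fresh, $\cE_h(f_{\theta'},\pi)$ is linear in $m+1$ probabilities determined by $\pi$: that of being on the home chain at layer $h$, and those of being on another chain of each group. The rank is at most $M$.

Finally, an episode that misses the home chain loses at least $(w_1-\beta)/2\ge\ell\beta/5$. For the $\theta$ of Lemma~\ref{lem:change},
\[
\EE_\theta\Regret(T)\ge\frac{\ell\beta}5\cdot\frac T2\cdot\frac12
=\frac\ell{80}\sqrt{mBT\log n},
\]
which proves (i).

\paragraph{Part (ii).}
Take $\ell=G=1$ and $\eta=0$, and let $\cF$ be the closure of $\{f_\theta\}$ under concatenation. The possible laws of $x_h$ span at most $m$ dimensions in each layer, so the rank is at most $m$ for any class. On the initial path $f_\theta$ does not depend on $\theta$, and on the tree it depends only on $j$. Hence $|\cF|\le m^{\lceil\log_2m\rceil}mBn\le F$ for large $C$.

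For large $C$ we also have $mB\ge16$, so $t_1\le T/2$. An episode not counted by $N_1$ loses $\beta/2$. Lemma~\ref{lem:change} gives $\EE_\theta\Regret(T)\ge\beta T/8=\sqrt{mBT\log n}/32$. \qed

\section{Proof of Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:peel}}

Initially $p(U_k)\le1$. In stage $j$, every state $x$ satisfies
\[
\sum_{f\in U_k}2^jp(f)\kappa_f(x)=\operatorname{tr}\big(\Sigma(x)^\dagger\Sigma(x)\big)\le A.
\]
Averaging over the observed states gives $\sum_{f\in U_k}p(f)\bar\kappa_k(f)\le A2^{-j}$. The functions left after step (d) have $\bar\kappa_k(f)>2A$, so their mass is at most $2^{-j-1}$.

In step (a), it follows that $\sum_fp(f)w(f)=2^j\sum_k\frac{n_k}np(U_k)\le1$. By Markov's inequality, a stage skips mass at most $\tau'$. The total is at most $L\tau'=\sigma/8$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

We first show that a fixed $f$ is mismeasured with probability at most $4e^{-4L}$. In step 1, the variable $r_1+\dots+r_{h_k-1}+V_f(x_{h_k})$ lies in $[0,2]$. Hoeffding's inequality gives the bound $2e^{-8L}$.

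In step (c), fix $f\in U_k$ and let $b(x)=\langle\theta_f(x),\phi_f(x)\rangle\in[-2,1]$. The states $x^i$ are i.i.d.\ and independent of the drawn functions, and $\EE b(x^i)=\cE_{h_k}(f,\pi_k)$. Since $p(f)>0$, the vector $\phi_f(x)$ lies in the range of $\Sigma(x)$. Assumption~\ref{ass:act} gives
\[
\EE[Y_i(f)\mid x^i]=\phi_f(x^i)^\top\Sigma(x^i)^\dagger\Sigma(x^i)\theta_f(x^i)=b(x^i),
\qquad\EE[Y_i(f)^2\mid x^i]\le4\kappa_f(x^i).
\]
We have $e^{\pm\psi(y)}\le1\pm y+y^2/2$, because $(1+y+y^2/2)(1-y+y^2/2)\ge1$. Therefore
\[
\EE\big[e^{\pm\psi(\gamma_kY_i(f))}\,\big|\,x^i\big]\le\exp\big(\pm\gamma_kb(x^i)+2\gamma_k^2\kappa_f(x^i)\big).
\]
Condition on all the $x^i$, and suppose that $\bar\kappa_k(f)\le2A$. The $Y_i(f)$ are conditionally independent. By Markov's inequality, except with probability $2e^{-4L}$,
\[
\Big|\hat\cE_k(f)-\frac1{n_k}\sum_ib(x^i)\Big|\le4A\gamma_k+\frac{4L}{\gamma_kn_k}\le\frac{\alpha_k}2.
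\]
By Hoeffding's inequality, the average of the $b(x^i)$ is within $\alpha_k/2$ of its mean except with probability $2e^{-n_k\alpha_k^2/18}\le2e^{-4L}$. This proves the bound for fixed $f$.

The distribution $p$ is fixed before the batch, so the mismeasured set has expected $p$-mass at most $4e^{-4L}$. By Markov's inequality, its mass exceeds $e^{-2L}$ with probability at most $4e^{-2L}$. Adding the probability of mismeasuring $Q^*$ gives at most $e^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:expose}}

Let $\nu$ be the law of a drawn switch conditional on acceptance, so that $\nu\le P_S/q$. Given the acceptance indicators, the accepted switches are i.i.d.\ with law $\nu$. The $L$ lists are therefore independent. Fix one group $z_1,\dots,z_N$, and let $z_0=(\pi,h,f)$ be a further independent draw from $\nu$. We show that the list exposes $f$ with probability at least $3/4$.

\emph{Error along its own policy.}
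By \eqref{eq:screen}, $\nu(\dft<d/4)\le e^{-L}/q$. By \eqref{eq:adm} and $d\ge\Delta$, also $\nu(\slack>d/8)\le e^{-L}/q$. Since $q>\Delta/8\ge\epsilon/8$, these probabilities sum to at most $1/8$. Outside these events, \eqref{eq:tele} gives
\begin{equation}\label{eq:own}
\sum_{i=1}^H|\cE_i(f,\pi^{z_0})|\ge d/8.
\end{equation}

\emph{Transfer to the group.}
Let $W_i\subseteq\RR^{N+1}$ be the span of the vectors $(\cE_i(g,\pi^{z_b}))_{b=0}^N$ for $g\in\cF$. All these policies lie in $\Pi$, so $\dim W_i\le M$. Let $a_i$ be the $(0,0)$ entry of the orthogonal projection onto $W_i$. The diagonal entries of the projection are nonnegative and exchangeable, and they sum to at most $M$. Hence $\EE\sum_ia_i\le MH/(N+1)\le1/32$, and $\sum_ia_i\le1/2$ with probability at least $15/16$.

Put $s_i=\sum_{b=1}^N\cE_i(f,\pi^{z_b})^2$. Every $y\in W_i$ satisfies $y_0^2\le a_i\|y\|_2^2$. When $a_i\le1/2$, this yields $\cE_i(f,\pi^{z_0})^2\le2a_is_i$. Together with \eqref{eq:own} and the Cauchy--Schwarz inequality,
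\[
\frac{d^2}{64}\le\Big(\sum_i2a_i\Big)\Big(\sum_is_i\Big)\le\sum_{k=1}^K\cE_{h_k}(f,\pi_k)^2.
\]

\emph{The random order.}
Since $\sum_{r\le K}1/r\le L$, there is an $r$ such that $r$ of these $K$ squares are at least $d^2/(64rL)$. Choose $r$ and these pairs before revealing the order. The first position $k$ occupied by one of them has mean $(K+1)/(r+1)\le K/r$. With probability at least $15/16$ we have $k\le16K/r$, and then
\[
\cE_{h_k}(f,\pi_k)^2\ge\frac{d^2k}{1024KL}=16\alpha_k^2.
\]
The three failure probabilities sum to at most $1/4$, as claimed.

Let $\rho$ be the $f$-marginal of $\nu$. By Markov's inequality, the list exposes a set of $\rho$-mass at least $1/2$ with probability at least $1/2$. Since $\rho\le p/(\tau q)\le p/\sigma$, such a set has $p$-mass at least $\sigma/2$. All $L$ lists fail with probability at most $2^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

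(i) The optimal value dominates the return of any continuation. With \eqref{eq:screen}, this gives $\slack(\pi_k,h_k,Q^*)\le\dft(\pi_k)\le5d/4$. The empirical slack is then at most $7d/4$, so $Q^*$ survives step 1. Its Bellman errors are zero and it is never mismeasured, so it survives step (d). Thus $u\ge v^*$.

(ii) In the outermost call, $\tau=1$, $\Delta=\epsilon$ and $\slack(\pi_f,1,f)=u-v_f$. The definition of $p$ gives $p(u-v_f>\epsilon/8)\le|\cF|e^{-\Lambda}=e^{-L}$.

Now consider a call made in step (b) below an admissible call. We have $\tau'\le1$ and $\tau'\cdot64Ld=\tau D\ge\epsilon$. By step (a), the $f$-marginal of $P'$ is at most $p/\tau'$. A function that survived step 1 without being mismeasured has slack at most $5d/2\le64Ld/8$ at every listed pair. The functions mismeasured in step 1 have $p$-mass at most $Ke^{-2L}$. Their $P'$-mass is therefore at most $Ke^{-2L}/\tau'\le64LKe^{-2L}/\epsilon\le e^{-L}$. This proves \eqref{eq:adm} by induction on depth.

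(iii) For each dyadic $d\in[D,1]$, an attempt at $(D,d)$ has failed, so it had $q<D/(2d)$. By \eqref{eq:screen}, a switch with deficit in $(d/2,d]$ is accepted with probability at least $1/2$. These switches had $P_S$-mass at most $D/d$, and the mass can only decrease afterwards. Each of the fewer than $L$ intervals contributes at most $D$ to the integral. Deficits in $[0,D/2]$ contribute at most $D/2$.

(iv) By (ii), \eqref{eq:q} and Lemma~\ref{lem:expose}, some list of the round exposes $p$-mass at least $\sigma/2$. Suppose that $f$ is exposed at position $k$ of this list. If $f$ is resolved at $k$ without being mismeasured, then $|\hat\cE_k(f)|>\alpha_k$ and $f$ is deleted.

So an exposed function that survives the round was skipped, was mismeasured, or remained in some $U_k$ after the last stage of that list's call. By Lemmas~\ref{lem:peel} and~\ref{lem:est}, these functions have mass at most
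\[
\sigma/8+KLe^{-2L}+K2^{-L}\le3\sigma/8,
\]
where we used $\sigma\ge\epsilon/8$. The deleted mass is at least $\sigma/8=\tau D/(64d)\ge\epsilon/(64d)$. \qed

\subsection{Proof of Lemma~\ref{lem:change}}

We may tell the learner which payouts are bonus payouts. Let $\PP_0$ be the law of the history when all biases are zero. Averaged over $(j,g,b)$, we have $\EE_0N_1\le T/(mB)$ and $\EE_0N_2\le T/(mG)$. By Markov's inequality, we can fix a triple for which $\Omega=\{N_1\le t_1,\ N_2\le t_2\}$ has $\PP_0(\Omega)\ge3/4$.

Let $X$ be the product of $1+\eta\xi$ over the bonus payouts on chain $(j,g)$, stopping after $\lfloor t_2\rfloor$ factors. Let $Y_i$ be the product of $1+\beta s\,\omega_{g,i}\xi$ over the exits counted by $N_1$, stopping after $\lfloor t_1\rfloor$ factors. On $\Omega$, the likelihood ratio of $\theta=(j,g,b,i)$ to $\PP_0$ is $XY_i$.

Under $\PP_0$, the partial products are nonnegative martingales with mean one. Their factors have conditional second moments $1+\eta^2$ and $1+\beta^2$, respectively. Hence, at all times,
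\[
\EE_0X^2\le e^{\eta^2t_2}\le e^{1/100},\qquad
\EE_0Y_i^2\le e^{\beta^2t_1}=\sqrt n.
\]

Let $\bar Y=\frac1n\sum_iY_i$. At each of the $T\ell$ pairs (episode, position), the increment of $\bar Y$ has absolute value at most $\frac\beta n|\sum_iY_i\omega_{g,i}|$, whatever action is taken. Here the $Y_i$ are the current partial products, which are independent of the fresh vector $\omega$. The increment thus has second moment at most $\beta^2/\sqrt n$. Martingale increments are orthogonal, so
\[
\EE_0(\bar Y-1)^2\le\frac{T\ell\beta^2}{\sqrt n}=\frac{\ell mB\log n}{16\sqrt n}\le\frac1{64}.
\]
Consequently $\EE_0(1-X)_+\le1/8$ and $\EE_0(1-\bar Y)_+\le1/8$. Since $xy\ge1-(1-x)_+-(1-y)_+$ for $x,y\ge0$,
\[
\frac1n\sum_i\PP_{(j,g,b,i)}(\Omega)=\EE_0[\one_\Omega X\bar Y]\ge\frac34-\frac18-\frac18=\frac12.
\]
Some index $i$ attains this average. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Multiplicative Chernoff bounds]\label{lem:chernoff}
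Let $X$ be binomial with mean $\mu$, and let $t>0$. If $\mu\ge2t$, then $\PP(X\le t)\le e^{-t/4}$. If $\mu\le t/2$, then $\PP(X\ge t)\le e^{-t/6}$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $X_1,X_2,\dots$ be adapted random variables in $[0,R]$, and let $c_i$ be the conditional mean of $X_i$ given the past. With probability at least $1-e^{-L}$, for all $k$,
\[
\sum_{i\le k}X_i\le2\sum_{i\le k}c_i+RL.
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(X_i-2c_i)/R\big)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

\end{document}
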